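\documentclass[a4paper,onecolumn]{quantumarticle}
\pdfoutput=1
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark(s)}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fA}{\mathbb{A}}
\newcommand{\fB}{\mathbb{B}}
\newcommand{\fO}{\mathbb{O}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Entanglement superactivates the complexity of quantum linear classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

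\begin{abstract}
Structural risk minimization for a composite model relies on bounding its complexity by that of its parts.
We show that for quantum linear classifiers such a bound can fail by an exponential factor.
Firstly, we construct two families of $n$-qubit observables, each of fat-shattering dimension $O(1/\gamma^2)$ at every margin $\gamma$, whose tensor products shatter $\Omega(2^{n/2})$ entangled states with margin one.
This is essentially the worst case.
If both families have fat-shattering dimension $O(f/\gamma^2)$, where $1\le f\le 2^n$, and the data have Schmidt rank at most $d$, then the largest possible fat-shattering dimension of the product at constant margin is $\min\{df,\sqrt{2^nf}\}$, up to a factor $O(n^3)$.
The extremal families are random. We also give explicit families with a gap that is polynomial in their circuit size.
Secondly, we characterize the families that are immune to this effect.
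A family is polynomially learnable in a product with every polynomially learnable partner if and only if a noncommutative version of its uniform metric entropy is polynomial.
This entropy is subadditive, and it is bounded independently of $n$ by the two regularizers of Gyurik, van Vreumingen and Dunjko.
We thus obtain a form of structural risk minimization that can be applied module by module on arbitrarily entangled data.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

A quantum linear classifier encodes its input in a quantum state, measures a trainable observable, and thresholds the expectation value~\cite{havlicek,schuld}.
How well it generalizes depends on the family of observables from which training may choose.
Gyurik, van Vreumingen and Dunjko~\cite{gvd} proposed to study this family as a whole, regardless of the circuits that implement it.
They showed that the dimension of its span bounds the VC dimension and that its Frobenius norm bounds the fat-shattering dimension, and they used these two quantities for \emph{structural risk minimization}.

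Larger models are assembled from modules.
In the simplest case two registers are measured, each with its own trainable observable, and the two outcomes are combined classically.
For classical models one can regularize each module separately.
Combining a few classes of small VC dimension, fat-shattering dimension or Rademacher complexity gives another such class~\cite{behw,attias,lt}.
For quantum models the corresponding statement looks just as safe.
If we freeze either module, then the other one is an ordinary quantum linear classifier, and its complexity bound holds for \emph{all} input states.

In this paper we show that the statement is false once the two registers are entangled.
Two modules that can each be trained from a number of examples independent of $n$ may together need exponentially many.
We determine how large this effect can be and which families are immune to it.

\paragraph{Our contributions}
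All observables have operator norm at most one, and shattering refers to exact expectation values.
We say that a family has \emph{capacity} at most $f$ if its fat-shattering dimension, over all states, is at most $f/\gamma^2$ at every margin $\gamma$.
Observables of Frobenius norm at most $\eta$, for instance, have capacity at most $\eta^2$.
\begin{enumerate}[label=\arabic*.]
\item We determine the worst-case complexity of a product of two modules.
\begin{enumerate}[label=(\alph*)]
\item For $1\le f\le 2^n$ there are two $n$-qubit families of capacity $O(f)$ whose product shatters $\frac14\min\{df,\sqrt{2^nf}\}$ states of Schmidt rank at most $d$ with margin one (Theorem~\ref{thm:lower}).
In particular, constant capacity can be \emph{superactivated} to $\Omega(2^{n/2})$.
The proof is probabilistic.
\item At constant margin, no two $n$-qubit families of capacity $O(f)$ exceed this by more than a factor $O(n^3)$ (Theorem~\ref{thm:upper}).
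Up to this factor, each ebit in the data doubles the worst-case complexity until the bound $\sqrt{2^nf}$ is reached.
\item Every Boolean concept class with $2^K$ members is contained in the product of two explicit families of capacity at most $16$, which use $\mathrm{poly}(K)$ gates and additional qubits (Proposition~\ref{prop:explicit}).
\end{enumerate}
\item We identify the complexity measure that survives products.
\begin{enumerate}[label=(\alph*)]
\item We introduce the \emph{stable entropy} of a family.
It is subadditive, and it bounds the complexity that the family can add to any other module (Proposition~\ref{prop:stable}).
\item Conversely, every family whose stable entropy is much larger than its fat-shattering dimension is superactivated by some partner of capacity $O(n)$ (Theorem~\ref{thm:converse}).
Hence polynomial stable entropy is necessary and sufficient for polynomial learnability next to every polynomially learnable partner (Corollary~\ref{cor:char}).
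\end{enumerate}
\end{enumerate}
Finally, we show that the two regularizers of~\cite{gvd} bound the stable entropy independently of $n$ (Proposition~\ref{prop:regularizers}).
They therefore certify strictly more than a small fat-shattering dimension does.

\paragraph{Related work}
The fat-shattering dimension of quantum states was bounded by Aaronson~\cite{aaronson}, and that of measurements by Cheng, Hsieh and Yeh~\cite{chy} and in~\cite{gvd}.
Data-dependent Rademacher bounds appear in~\cite{banchi}.
Bounds for circuits~\cite{carodatta,caro} count gates. They add up over modules, but they cannot detect that a family with many gates has small capacity.
Magner and Padakandla~\cite{mp} and Das and Magner~\cite{dm} study learning from single copies of unknown states, and the latter show that entangled \emph{learning rules} can help.
Joint measurements on two copies can also make states exponentially easier to learn~\cite{hkp}.
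In our setting the entanglement is in the data, it makes learning harder, and the learner may know the states exactly.
We are not aware of an earlier study of fat-shattering dimension under tensor products of observables.

Several ingredients come from elsewhere.
The term superactivation is borrowed from channel capacities~\cite{smithyard}.
Pairing a random object with its conjugate on a maximally entangled state is the device behind the non-additivity results of~\cite{haydenwinter,hastings}.
Proposition~\ref{prop:explicit} uses Tsirelson's observables~\cite{tsirelson} and the uncertainty relation for anticommuting operators~\cite{wehnerwinter}.
Rescaling by an average state before applying matrix concentration resembles an argument of Lombardi, Ma and Wright~\cite{lmw}.
The stable entropy is the Koltchinskii--Pollard uniform entropy~\cite{pollard}, taken in Kosaki's noncommutative $L_1$ norm~\cite{kosaki}.
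The proof of Theorem~\ref{thm:converse} uses the reweighting method of Chazelle and Welzl~\cite{cw}.

\paragraph{Organization}
Section~\ref{sec:background} defines the models and recalls the learning theory that we need.
Subsection~\ref{subsec:complexity} treats the complexity of products, Subsection~\ref{subsec:stable} the characterization, and Subsection~\ref{subsec:practice} the consequences for regularization.
The proofs are in the appendices.

\section{Background and motivation}
\label{sec:background}

We first describe the classifiers and then the complexity measures.
Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

\subsection{Quantum linear classifiers and their products}

A \emph{family} $\fO$ is a nonempty set of Hermitian operators of norm at most one on a finite-dimensional Hilbert space.
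It defines the functions $\rho\mapsto\Tr[\cO\rho]$, $\cO\in\fO$, whose signs are the quantum linear classifiers.
As in the bounds of~\cite{gvd}, the feature map is unrestricted, so the domain consists of all states $\rho$.
Each $\cO$ is the mean outcome of the $\pm1$-valued measurement with effects $(I\pm\cO)/2$.

If we measure two registers with $A\in\fA$ and $B\in\fB$ and multiply the outcomes, then we obtain the \emph{product family}
\[
\fA\otimes\fB=\{A\otimes B \mid A\in\fA,\ B\in\fB\}.
\]
More generally, $k$ modules and a fixed postprocessing $g:\{\pm1\}^k\to[-1,1]$ give the family $g(\fA_1,\dots,\fA_k)$ of observables
\begin{equation}
\label{eq:post}
\sum_{b\in\{\pm1\}^k}g(b)\bigotimes_{j=1}^k\frac{I+b_jA_j}{2},\qquad A_j\in\fA_j .
\end{equation}
A bipartite state has \emph{Schmidt rank at most $d$} if it is a mixture of pure states with at most $d$ nonzero Schmidt coefficients.
The case $d=1$ is that of separable states.

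\subsection{Structural risk minimization: complexity measures and generalization bounds}

\begin{definition}[Fat-shattering dimension and capacity]
States $\rho_1,\dots,\rho_m$ are \emph{$\gamma$-shattered} by $\fO$ if there is an $s\in\R^m$ such that for every $\xi\in\{\pm1\}^m$ some $\cO\in\fO$ satisfies $\xi_i(\Tr[\cO\rho_i]-s_i)\ge\gamma$ for all $i$.
The largest such $m$ is denoted $\fat_\fO(\gamma)$, and the \emph{capacity} of $\fO$ is
\[
\kappa(\fO)=\sup_{0<\gamma\le1}\gamma^2\,\fat_\fO(\gamma).
\]
\end{definition}

\begin{definition}[Rademacher complexity]
For Hermitian operators $\Delta_1,\dots,\Delta_m$ and uniformly random signs $\xi_i$, let
\[
R(\fO;\Delta_1,\dots,\Delta_m)=\E_\xi\sup_{\cO\in\fO}\Big|\frac1m\sum_{i=1}^m\xi_i\Tr[\cO\Delta_i]\Big|.
\]
We write $R_m(\fO)$ for the supremum of this quantity over states $\Delta_i$.
\end{definition}

This quantity is convex and even in each $\Delta_i$.
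Hence $R_m(\fO)$ also bounds it whenever all $\|\Delta_i\|_1\le1$.
Averaging the definition of shattering over $\xi$ shows that
\begin{equation}
\label{eq:fatR}
\rho_1,\dots,\rho_m\text{ are $\gamma$-shattered by }\fO\quad\Longrightarrow\quad R(\fO;\rho_1,\dots,\rho_m)\ge\gamma .
\end{equation}
If all members of $\fO$ have Frobenius norm at most $\eta$, then Cauchy--Schwarz gives $R_m(\fO)\le\eta/\sqrt m$.
Thus $\kappa(\fO)\le\eta^2$, which is the fat-shattering bound of~\cite[Proposition~5]{gvd}.
In particular, every $n$-qubit family has capacity at most $2^n$.
Since the functions are linear, $\fat_\fO(\gamma)$ is also at most the dimension of the real span of $\fO$.

The following two theorems connect these measures to generalization and to each other.

\begin{theorem}[Margin bound~\cite{mohri}]
\label{thm:margin}
Fix $\gamma>0$ and draw $m$ independent labeled states $(\rho_i,y_i)$ from a distribution $P$.
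With probability at least $1-\delta$, every $\cO\in\fO$ satisfies
\[
\Pr_{(\rho,y)\sim P}\big(y\Tr[\cO\rho]\le0\big)\le\frac1m\big|\{i\mid y_i\Tr[\cO\rho_i]\le\gamma\}\big|+\frac{2R_m(\fO)}{\gamma}+\sqrt{\frac{\ln(1/\delta)}{2m}} .
\]
\end{theorem}

\begin{theorem}[Covering numbers~\cite{mv,abch}]
\label{thm:cover}
Let $0<t<1$, let $\rho_1,\dots,\rho_s$ be states, and consider the set of vectors $(\Tr[\cO\rho_i])_{i\le s}$ with $\cO\in\fO$.
The logarithm of its covering number at radius $t$ is at most
\begin{enumerate}[label=(\roman*)]
\item $C\,\fat_\fO(ct)\ln(2/t)$ in the norm of $L_2(\mu)$, for any probability measure $\mu$ on $\{1,\dots,s\}$;
\item $C\,(1+\fat_\fO(ct))\ln^2(2s/t)$ in the maximum norm.
\end{enumerate}
\end{theorem}

Using part (i) at a single scale, and in Dudley's entropy integral from $m^{-1/2}$ to $1$, gives the standard consequences
\begin{align}
R_m(\fO)&\le t+C\sqrt{(1+\fat_\fO(ct))\ln(2/t)/m},\label{eq:onescale}\\
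R_m(\fO)&\le C\sqrt{f/m}\,\ln^{3/2}(em)\qquad\text{if }\max\{1,\kappa(\fO)\}\le f .\label{eq:dudley}
\end{align}
The fat-shattering dimension thus determines the number of examples needed for uniform convergence, and for agnostic learning of the expectation values~\cite{blw}, up to polynomial factors and a constant change of scale.
We call a sequence of families $\fO_n$ on $\mathrm{poly}(n)$ qubits \emph{polynomially learnable} if $\fat_{\fO_n}(\gamma)\le\mathrm{poly}(n,1/\gamma)$.
This notion concerns the number of examples and not the running time.

\section{Structural risk minimization for products of quantum linear classifiers}

In this section we study what the complexity of the modules implies about the complexity of the model.
We begin with the worst case, then single out the modules that compose safely, and end with the resulting rules for regularization.

\subsection{Complexity of products: superactivation and its limits}
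\label{subsec:complexity}

Our first result shows that entanglement can multiply the capacity by the Schmidt rank.
The proof is given in Appendix~\ref{app:lower}.

\begin{theorem}[Superactivation]
\label{thm:lower}
Let $n,d\ge1$ be integers and let $1\le f\le2^n$.
There are families $\fA,\fB$ of $n$-qubit observables with eigenvalues $\pm1$ and $\kappa(\fA),\kappa(\fB)\le Cf$ such that $\fA\otimes\fB$ shatters, with margin $1$, a set of at least
\[
\tfrac14\min\big\{df,\ \sqrt{2^nf}\big\}
\]
pure states of Schmidt rank at most $d$.
\end{theorem}

\begin{remark*}
Take $f=1$ and $d=2^n$.
Each factor then obeys the same fat-shattering bound, up to a constant, as the family of rank-one projectors.
The product realizes every labeling of $K\ge2^{n/2}/4$ states, and a single shot returns the label with certainty.
Under the uniform distribution on these states, any learner needs more than $K/2$ examples to guarantee an expected error below $1/4$.
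This holds even if it is given classical descriptions of the states.
\end{remark*}

The construction is a one-time pad.
To store a string $y\in\{\pm1\}^K$ we choose independent random reflections $U_{y,1},\dots,U_{y,K}$ and set
\begin{equation}
\label{eq:construction}
A_y=\sum_{k=1}^K\proj k\otimes U_{y,k},\qquad B_y=\sum_{k=1}^Ky_k\proj k\otimes U_{y,k}^{T}.
\end{equation}
On a maximally entangled state the outcomes of $U_{y,k}$ and $U^T_{y,k}$ agree, so the product of the outcomes is $y_k$.
A classical pad would not help here, because the input could fix its value and expose $y_k$ to the second module alone.
The quantum pad depends on all of $y$, and no single state can strongly bias more than a few of these pads.
The main point of the proof is that the small biases which remain cannot be used for shattering either.

Next, we show that no other construction does much better.
The proof is given in Appendix~\ref{app:upper}.

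\begin{theorem}[Optimality]
\label{thm:upper}
Let $\fA,\fB$ be $n$-qubit families with $\kappa(\fA),\kappa(\fB)\le f$, where $1\le f\le2^n$.
If $\fA\otimes\fB$ $\gamma$-shatters $m$ states of Schmidt rank at most $d$, then
\[
m\le C\,n^3\gamma^{-5}\min\big\{df,\ \sqrt{2^nf}\big\}.
\]
\end{theorem}

For $d=1$ this recovers the classical behavior: on separable data the complexity of the product is nearly linear in that of its factors.
The second term of the minimum holds for all states.
It reflects a conflict between hiding the labels, which needs much entanglement, and addressing many different labels, which is only possible when there is little.

The observables in Theorem~\ref{thm:lower} need exponentially many gates for $d=2^n$.
This is unavoidable, because circuits with $T$ gates in a fixed layout shatter only $O(T\log T)$ states~\cite{carodatta}.
Efficient models can still be superactivated from a constant to a power of their size, and they can hide any finite concept class.
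The proof is given in Appendix~\ref{app:explicit}.

\begin{proposition}[Explicit families]
\label{prop:explicit}
Let $\{h_w\}_{w\in\{0,1\}^K}$ be functions from $\{0,1\}^q$ to $\{\pm1\}$.
There are $N=O(K^4)$ and families $\fA=\{A_w\}$ on $N$ qubits and $\fB=\{B_w\}$ on $N+q$ qubits with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $R_m(\fA),R_m(\fB)\le4/\sqrt m$ for all $m$. In particular, both capacities are at most $16$.
\item If the two modules share $N$ Bell pairs and the remaining $q$ qubits are in the state $\ket x$, then measuring $A_w\otimes B_w$ returns $h_w(x)$ with certainty.
\item Each $A_w$ and $B_w$ is implemented by at most $N$ two-qubit gates, a computational basis measurement, and at most one classical evaluation of $h_w$.
The gates can be computed from $w$ in polynomial time.
\end{enumerate}
\end{proposition}

\subsection{Stability of quantum linear classifiers: an entropy characterization}
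\label{subsec:stable}

The fat-shattering dimension regards two observables as close on a set of states if their expectation values are close.
Next to a second module, the observables must also have similar correlations with everything that may be entangled with their input.
This leads to the seminorm
\begin{equation}
\label{eq:norm}
\|\Delta\|_\rho=\max\big\{\Tr[\Delta X]\ \big|\ -\rho\le X\le\rho\big\}=\big\|\rho^{1/2}\Delta\rho^{1/2}\big\|_1
\end{equation}
on Hermitian operators $\Delta$.
The two expressions agree because the admissible $X$ are exactly the operators $\rho^{1/2}Z\rho^{1/2}$ with $-I\le Z\le I$.
Note that $\|\Delta\|_\rho\le\|\Delta\|$.

\begin{definition}[Stable entropy]
The \emph{stable entropy} $H_\fO(\epsilon)$ is the natural logarithm of the largest size of a subset of $\fO$ whose members are at pairwise distance at least $\epsilon$ in $\|\cdot\|_\rho$, maximized over all states $\rho$.
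\end{definition}

The stable entropy adds up over modules and controls the product with an arbitrary partner.
The proof is given in Appendix~\ref{app:stable}.

\begin{proposition}
\label{prop:stable}
For all families and all $\epsilon>0$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item $H_{g(\fA_1,\dots,\fA_k)}(2k\epsilon)\le\sum_{j=1}^kH_{\fA_j}(\epsilon)$ for every $g:\{\pm1\}^k\to[-1,1]$.
\item $R_m(\fA\otimes\fB)\le R_m(\fB)+\epsilon+\sqrt{2H_\fA(\epsilon)/m}$.
\end{enumerate}
\end{proposition}

Our second main result is the converse.
It shows that superactivation is not special to the families in Eq.~\eqref{eq:construction}.
A large gap between stable entropy and fat-shattering dimension can \emph{always} be turned into overfitting.
The proof is given in Appendix~\ref{app:converse}.

\begin{theorem}[Converse]
\label{thm:converse}
There are absolute constants $C_0,c_0>0$ with the following property.
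Let $\fA$ be an $n$-qubit family, let $0<\epsilon\le1$, and let $1\le K\le2^n$ be an integer such that
\[
H_\fA(\epsilon)\ge C_0(K+n)^2\Big(1+\fat_\fA\big(c_0/\sqrt K\big)\Big).
\]
Then there is a family $\fB$ on $2n$ qubits with $\kappa(\fB)\le Cn$ and $\fat_{\fA\otimes\fB}(\epsilon^2/4)\ge K$.
\end{theorem}

Together, the last two results characterize the modules that are safe in every context.

\begin{corollary}[Characterization]
\label{cor:char}
For a sequence of $n$-qubit families $\fA_n$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\fA_n\otimes\fB_n$ is polynomially learnable for every polynomially learnable sequence $\fB_n$.
\item $H_{\fA_n}(\epsilon)\le\mathrm{poly}(n,1/\epsilon)$ for $0<\epsilon\le1$.
\end{enumerate}
\end{corollary}

By Theorem~\ref{thm:lower}, these conditions are strictly stronger than polynomial learnability of $\fA_n$.

\subsection{Structural risk minimization for products in practice}
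\label{subsec:practice}

Corollary~\ref{cor:char} tells us how to judge a regularizer for a module: it should bound the stable entropy.
Both regularizers of~\cite{gvd} do so, with no dependence on the number of qubits.
The proof is given in Appendix~\ref{app:practice}.

\begin{proposition}
\label{prop:regularizers}
Let $\fO$ be a family and let $0<\epsilon\le1$.
\begin{enumerate}[label=(\roman*)]
\item If the real span of $\fO$ has dimension $s$, then $H_\fO(\epsilon)\le s\ln(3/\epsilon)$.
In particular, one can take $s\le r^2$ if the sum of the images has dimension $r$.
\item If all members of $\fO$ have Frobenius norm at most $\eta$, then $H_\fO(\epsilon)\le(8\eta/\epsilon)^4\ln(5/\epsilon)$.
\item If the members of $\fO$ commute, then $H_\fO(\epsilon)\le C\,\fat_\fO(c\epsilon)\ln(4/\epsilon)$.
\end{enumerate}
\end{proposition}

Part (iii) explains why the distinction is invisible classically.
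For commuting observables, the stable entropy is controlled by the fat-shattering dimension.
We now discuss three consequences for the design of modular models.

\begin{itemize}
\item \emph{Regularizing each module.}
Proposition~\ref{prop:stable}, applied with the trivial partner $\{I\}$, gives
\[
R_m\big(g(\fA_1,\dots,\fA_k)\big)\le\epsilon+\frac1{\sqrt m}+\sqrt{\frac2m\sum_{j=1}^kH_{\fA_j}\Big(\frac{\epsilon}{2k}\Big)} .
\]
Inserted in Theorem~\ref{thm:margin}, this is a complexity term with one summand per module, valid for every feature map.
If module $j$ has Frobenius norm at most $\eta_j$, then the resulting number of examples is polynomial in $k$ and $\sum_j\eta_j^4$.
In contrast, applying the Frobenius bound to the tensor product as a whole costs $\prod_j\eta_j^2$.

\item \emph{Regularizers that do not compose.}
The family $\fA$ in Proposition~\ref{prop:explicit} consists of linear combinations of anticommuting Pauli strings whose coefficient vectors have Euclidean norm one.
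On its own, this form of weight decay gives a generalization bound independent of the number of strings.
That guarantee is lost next to a second module, even one that satisfies the same bound.

\item \emph{Limiting entanglement.}
If only the capacities of two modules are known, then the Schmidt rank of the feature states is the hyperparameter to control.
Theorems~\ref{thm:lower} and~\ref{thm:upper} give its worst-case cost.
This safeguard needs the modules to act on separate registers.
The observables $A_y$ and $B_y^T$ in Eq.~\eqref{eq:construction} commute, and their product is $\sum_ky_k\proj k\otimes I$.
Measuring them one after the other on the same register therefore shatters $K$ computational basis states.
\end{itemize}

Some questions remain open.
We have not determined the optimal powers of $n$ and $\gamma$ in Theorem~\ref{thm:upper}, or its analogue for three or more modules.
The relation between stable entropy and superactivation in Theorem~\ref{thm:converse} is polynomial, and we do not know its best exponent.
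Finally, our lower bounds are worst-case statements.
Whether trained models on natural data show this kind of overfitting is an empirical question.

\appendix

\section{Proofs of Section~\ref{subsec:complexity}}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

For even $d$, a \emph{random reflection} on $\C^d$ is $U=VJV^\dagger$, where $V$ is Haar distributed and $J$ is diagonal with $d/2$ entries $+1$ and $d/2$ entries $-1$.
For $d=1$ it is a uniformly random sign.
In both cases $U$, $-U$ and $U^T$ have the same distribution.

Concentration on the unitary group~\cite[Chapter~5]{meckes} states that a function $F$ that is $L$-Lipschitz in Frobenius norm satisfies $\E e^{t(F-\E F)}\le e^{Ct^2L^2/d}$.
For Hermitian $W$, the function $V\mapsto\Tr[VJV^\dagger W]$ has mean zero and is $2\|W\|_F$-Lipschitz.
Therefore
\begin{equation}
\label{eq:subg}
\E\exp\big(t\Tr[UW]\big)\le\exp\big(Ct^2\|W\|_F^2/d\big)\qquad\text{for all }t\in\R .
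\end{equation}
For $d=1$ this is the inequality $\cosh x\le e^{x^2/2}$.

\begin{lemma}
\label{lem:random}
Let $\fO=\{\cO_y\}_{y\in\{\pm1\}^K}$ with $\cO_y=\sum_{k=1}^K\proj k\otimes U_{y,k}$, where the $U_{y,k}$ are independent random reflections on $\C^d$.
With probability at least $6/7$,
\[
\fat_\fO(\gamma)\le C\Big(\ln\frac2\gamma+\frac{K}{d\gamma^2}\Big)\qquad\text{for all }0<\gamma\le1 .
\]
\end{lemma}

\begin{proof}
For an injection $\pi:\{\pm1\}^m\to\{\pm1\}^K$ define the Fourier coefficients
\[
\widehat\cO^{\,\pi}_i=2^{-m}\sum_{\xi\in\{\pm1\}^m}\xi_i\,\cO_{\pi(\xi)},\qquad i=1,\dots,m .
\]
Suppose that $\rho_1,\dots,\rho_m$ are $\gamma$-shattered, and let $\cO_{\pi(\xi)}$ realize the pattern $\xi$.
Then $\pi$ is injective.
Averaging $\xi_i(\Tr[\cO_{\pi(\xi)}\rho_i]-s_i)\ge\gamma$ over $\xi$ gives $\Tr[\widehat\cO^{\,\pi}_i\rho_i]\ge\gamma$, and hence
\begin{equation}
\label{eq:fourier}
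\sum_{i=1}^m\big\|\widehat\cO^{\,\pi}_i\big\|\ge\gamma m .
\end{equation}
We now bound the left-hand side for all $\pi$ at once.

Let $\mathcal N$ be the set of vectors $\ket k\otimes u$, where $u$ ranges over a $1/4$-net of the unit sphere of $\C^d$ of size at most $9^{2d}$.
Every block-diagonal Hermitian $X$ satisfies $\|X\|\le2\max_{v\in\mathcal N}|\langle v|X|v\rangle|$.
Fix $\pi$, vectors $v_1,\dots,v_m\in\mathcal N$ and signs $b_1,\dots,b_m$, and write
\[
S=\sum_{i=1}^mb_i\langle v_i|\widehat\cO^{\,\pi}_i|v_i\rangle=2^{-m}\sum_\xi\Tr\big[\cO_{\pi(\xi)}W_\xi\big],
\qquad W_\xi=\sum_{i=1}^m\xi_ib_i\proj{v_i}.
\]
The operators $W_\xi$ are block diagonal.
The cross terms cancel when we sum over $\xi$, so $\sum_\xi\|W_\xi\|_F^2=2^mm$.
Since $\pi$ is injective, all reflections that occur in $S$ are independent.
By Eq.~\eqref{eq:subg} and Markov's inequality,
\[
\Pr(S\ge t)\le\exp\big(-c\,d\,2^mt^2/m\big).
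\]
There are at most $2^{K2^m}(2K9^{2d})^m$ choices of $\pi$, $(v_i)$ and $(b_i)$.
By a union bound, except with probability $8^{-m}$ all of them satisfy
\[
S^2\le\frac{Cm}{d\,2^m}\big(K2^m+md+m\ln K\big)\le C\Big(\frac{mK}{d}+m^22^{-m}\Big).
\]
The failure probabilities sum to at most $1/7$ over $m\ge1$.
Outside the failure event, Eq.~\eqref{eq:fourier} implies $\gamma^2\le C\big(K/(dm)+2^{-m}\big)$.
One of the two terms on the right is at least $\gamma^2/2$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d_0$ be the largest power of two that is at most $\min\{d,\sqrt{2^n/f}\}$, and let $K$ be the largest power of two that is at most $fd_0$.
Then
\[
Kd_0\le2^n,\qquad K/d_0\le f,\qquad K\ge\tfrac14\min\{df,\sqrt{2^nf}\}.
\]
Define $\fA=\{A_y\}$ and $\fB=\{B_y\}$ by Eq.~\eqref{eq:construction}, with independent random reflections on $\C^{d_0}$.
Each of the two families has the distribution in Lemma~\ref{lem:random}.
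With positive probability both satisfy its conclusion, and then both have capacity at most $C(1+K/d_0)\le Cf$.
We extend them to $n$ qubits by tensoring with the identity, which does not change the capacity.

Let $\ket\Phi=d_0^{-1/2}\sum_j\ket j\ket j$.
Let $\Psi_k$ be the state in which both index registers are $\ket k$, the two copies of $\C^{d_0}$ are in the state $\ket\Phi$, and all spare qubits are $\ket0$.
It has Schmidt rank $d_0\le d$.
Since $\bra\Phi U\otimes U^T\ket\Phi=\Tr[U^2]/d_0=1$ for every reflection $U$, we have
\[
\bra{\Psi_k}A_y\otimes B_y\ket{\Psi_k}=y_k\qquad\text{for all }y\text{ and }k.
\]
Thus $\Psi_1,\dots,\Psi_K$ are shattered with margin $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Put $D=2^n$.
For vectors $\phi_1,\dots,\phi_m\in\C^D\otimes\C^D$ of norm at most one, we abbreviate
\[
R(\phi)=R\big(\fA\otimes\fB;\proj{\phi_1},\dots,\proj{\phi_m}\big).
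\]
We bound this quantity once for vectors with few Schmidt coefficients and once for vectors with small Schmidt coefficients.

\begin{lemma}
\label{lem:lowrank}
Suppose that all $\phi_i$ have Schmidt rank at most $d$, and let $\bar R=\max\{R_m(\fA),R_m(\fB)\}$.
Then for every $M>0$,
\[
R(\phi)\le32M\sqrt d\,\bar R+324/M^2 .
\]
\end{lemma}

\begin{proof}
Consider one of the vectors, with Schmidt decomposition $\phi=\sum_j\sqrt{p_j}\,e_j\otimes e'_j$.
Write $A_{jl}=\langle e_j|A|e_l\rangle$ and $B_{jl}=\langle e'_j|B|e'_l\rangle$.
For independent uniform signs $\alpha_j,\beta_l$ define
\[
X=\sum_{j,l}\alpha_j\beta_l(p_jp_l)^{1/4}A_{jl},\qquad Y=\sum_{j,l}\alpha_j\beta_l(p_jp_l)^{1/4}B_{jl}.
\]
Then $\E[XY]=\bra\phi A\otimes B\ket\phi$.
This number is real, so it equals $\E[\mathrm{Re}X\,\mathrm{Re}Y-\mathrm{Im}X\,\mathrm{Im}Y]$.
Because the rows and columns of $A$ have norm at most one,
\[
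\E|X|^2=\sum_{j,l}\sqrt{p_jp_l}\,|A_{jl}|^2\le\sum_{j,l}\frac{p_j+p_l}2|A_{jl}|^2\le1,
\]
and the same holds for $Y$.
Bonami's lemma~\cite{odonnell} states that a real polynomial $Z$ of degree two in uniform signs satisfies $\E Z^4\le81(\E Z^2)^2$.
The real and imaginary parts of $X$ and $Y$ thus have fourth moments at most $81$.

Let $\tau$ be truncation to $[-M,M]$.
For real $x,y$ we have $|xy-\tau(x)\tau(y)|\le(x^4+y^4)/M^2$.
Consequently, for all $A$ and $B$,
\begin{equation}
\label{eq:trunc}
\Big|\bra\phi A\otimes B\ket\phi-\E\big[\tau(\mathrm{Re}X)\tau(\mathrm{Re}Y)-\tau(\mathrm{Im}X)\tau(\mathrm{Im}Y)\big]\Big|\le324/M^2 .
\end{equation}

We apply Eq.~\eqref{eq:trunc} to each $\phi_i$.
By Jensen's inequality we may move the expectation over the signs $\alpha,\beta$ outside the supremum over $(A,B)$, and then fix these signs.
Now $X=\langle u|A|v\rangle$ for fixed vectors with $\|u\|^2=\|v\|^2=\sum_j\sqrt{p_j}\le\sqrt d$.
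Hence $\mathrm{Re}X$ and $\mathrm{Im}X$ have the form $\Tr[A\Delta]$ with $\Delta$ Hermitian and $\|\Delta\|_1\le\sqrt d$.
The same holds for $Y$.
Each of these four function classes therefore has Rademacher average at most $\sqrt d\,\bar R$.

The contraction principle~\cite[Theorem~4.12]{lt} states that composing with an $L$-Lipschitz map that fixes $0$ increases a Rademacher average by a factor of at most $2L$.
The truncated classes thus have average at most $2\sqrt d\,\bar R$, and sums or differences of two of them at most $4\sqrt d\,\bar R$.
We have $xy=(x+y)^2/4-(x-y)^2/4$, and $z\mapsto z^2/4$ is $M$-Lipschitz on $[-2M,2M]$.
Each of the two products in Eq.~\eqref{eq:trunc} therefore contributes at most $16M\sqrt d\,\bar R$.
\end{proof}

\begin{lemma}
\label{lem:flat}
Suppose that all squared Schmidt coefficients of all $\phi_i$ are at most $1/t$.
Then $R(\phi)\le C\sqrt{nD/(tm)}$.
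\end{lemma}

\begin{proof}
Let $\rho_i$ be the reduced operator of $\proj{\phi_i}$ on the first register, and put $\sigma=I/D+\frac1m\sum_i\rho_i$.
Let $\mathcal H$ be the space of complex $D\times D$ matrices with the Hilbert norm $\|X\|_{\mathcal H}^2=\Tr[\sigma X^\dagger X]$.
Every $A\in\fA$ satisfies $\|A\|_{\mathcal H}^2\le2$.

Define $S_i:\mathcal H\to\C^D\otimes\C^D$ by $S_iX=(X\otimes I)\phi_i$, so that $\|S_iX\|^2=\Tr[\rho_iX^\dagger X]$.
From $\rho_i\le I/t\le(D/t)\sigma$ and $\sum_i\rho_i\le m\sigma$ we obtain
\[
\|S_i\|^2\le D/t,\qquad\sum_iS_i^\dagger S_i\le mI .
\]
Define $\mathcal H'$ and $T_i$ in the same way for the second register, and put $Z_i=S_i^\dagger T_i$.
Then $\bra{\phi_i}A\otimes B\ket{\phi_i}=\langle A,Z_iB\rangle_{\mathcal H}$.
Both $\sum_iZ_i^\dagger Z_i$ and $\sum_iZ_iZ_i^\dagger$ have norm at most $v=mD/t$.
The matrix Khintchine inequality~\cite[Theorem~4.1.1]{tropp} for $D^2\times D^2$ matrices gives $\E\|\sum_i\xi_iZ_i\|\le\sqrt{2v\ln(2D^2)}$.
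Thus $mR(\phi)\le2\sqrt{2v\ln(2D^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Eq.~\eqref{eq:fatR} and convexity, there are unit vectors $\psi_1,\dots,\psi_m$ of Schmidt rank at most $d$ with $R(\psi)\ge\gamma$.
Since $m\le D^4$, Eq.~\eqref{eq:dudley} gives $\bar R\le C\sqrt{n^3f/m}$.
Take $M=36/\sqrt\gamma$, so that $324/M^2=\gamma/4$.
Lemma~\ref{lem:lowrank} then yields $m\le Cn^3\gamma^{-3}df$, which proves the first bound.

For the second bound, put $t=\sqrt{D/f}\ge1$ and $\delta=\gamma/8$.
Split each Schmidt decomposition as $\psi_i=a_i+b_i+\ell_i$, according to whether the squared coefficient $p_j$ satisfies
\[
p_j>1/t,\qquad\delta^2/t<p_j\le1/t,\qquad\text{or}\qquad p_j\le\delta^2/t .
\]
Fix $A$ and $B$, write $Q(\phi)=\bra\phi A\otimes B\ket\phi$, and drop the index $i$.
Expanding gives
\[
Q(\psi)=Q(a+b)+Q(b+\ell)-Q(b)+2\,\mathrm{Re}\bra aA\otimes B\ket\ell .
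\]
The last term is small.
Fewer than $t$ coefficients occur in $a$, and $\sum_l|A_{jl}||B_{jl}|\le1$ for each $j$, so
\[
|\bra aA\otimes B\ket\ell|\le\frac\delta{\sqrt t}\sum_{j:\,p_j>1/t}\sqrt{p_j}\le\delta .
\]
The vectors $a_i+b_i$ have Schmidt rank at most $t/\delta^2$, so Lemma~\ref{lem:lowrank} applies to them.
Lemma~\ref{lem:flat} applies to the vectors $b_i+\ell_i$ and to the vectors $b_i$.
Altogether,
\[
\gamma\le R(\psi)\le\frac\gamma2+C\gamma^{-3/2}\sqrt{\frac{n^3tf}m}+C\sqrt{\frac{nD}{tm}} .
\]
Since $tf=D/t=\sqrt{Df}$, we conclude that $m\le Cn^3\gamma^{-5}\sqrt{Df}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:explicit}}
\label{app:explicit}

\begin{proof}
The small-bias construction of~\cite{aghp} gives $N=O(K^4)$ and vectors $a_w\in\{\pm N^{-1/2}\}^N$, computable from $w$ in polynomial time, with $|\langle a_w,a_{w'}\rangle|\le1/K$ for $w\ne w'$.
Let $\Gamma_j=Z_1\cdots Z_{j-1}X_j$ for $j=1,\dots,N$.
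These Pauli strings are real, symmetric and pairwise anticommuting.
Thus $\Gamma(a)=\sum_ja_j\Gamma_j$ satisfies $\Gamma(a)\Gamma(a')+\Gamma(a')\Gamma(a)=2\langle a,a'\rangle I$.
Define
\[
A_w=\Gamma(a_w),\qquad B_w=\Gamma(a_w)\otimes\sum_xh_w(x)\proj x .
\]

\emph{(i):}
Let $\{\cO_w\}$ be either family.
Its members square to $I$, and anticommutators of members with different indices have norm at most $2/K$.
For a set $S$ of at most $K$ indices and real numbers $b_w$, it follows that
\[
\Big\|\sum_{w\in S}b_w\cO_w\Big\|^2\le\sum_{w\in S}b_w^2+\frac1K\Big(\sum_{w\in S}|b_w|\Big)^2\le2\sum_{w\in S}b_w^2 .
\]
Choosing $b_w=\Tr[\cO_w\rho]$ shows that $\sum_{w\in S}\Tr[\cO_w\rho]^2\le2$ for every state $\rho$.

Fix states $\rho_1,\dots,\rho_m$.
Put $G_w=\sum_i\xi_i\Tr[\cO_w\rho_i]$ and $v_w=\sum_i\Tr[\cO_w\rho_i]^2$, and let $S$ contain the $K$ indices with the largest $v_w$.
Then $\sum_{w\in S}v_w\le2m$, so $\E\max_{w\in S}|G_w|\le\sqrt{2m}$.
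Every other index has $v_w\le2m/K$.
The maximal inequality for subgaussian variables gives
\[
\E\max_{w\notin S}|G_w|\le\sqrt{2(2m/K)\ln2^{K+1}}\le\sqrt{8m\ln2}.
\]
The two bounds sum to less than $4\sqrt m$.
The bound on the capacity follows from Eq.~\eqref{eq:fatR}.

\emph{(ii):}
As $\Gamma(a_w)$ is a symmetric reflection, $\Gamma(a_w)\otimes\Gamma(a_w)$ fixes the state of $N$ Bell pairs.

\emph{(iii):}
The unitary $\exp(\theta\Gamma_j\Gamma_{j+1})$ acts on qubits $j$ and $j+1$.
Conjugating $\Gamma(a)$ by it rotates the coordinates $(a_j,a_{j+1})$.
A sequence of $N-1$ such rotations maps $a_w$ to the first basis vector, and a Hadamard gate then maps $\Gamma_1=X_1$ to $Z_1$.
For $B_w$ we also measure $x$ and multiply the outcome by $h_w(x)$.
\end{proof}

\section{Proofs of Section~\ref{subsec:stable}}

\subsection{Proof of Proposition~\ref{prop:stable}}
\label{app:stable}

\begin{lemma}
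\label{lem:norm}
Let $\Delta$ be a Hermitian operator on the first register.
\begin{enumerate}[label=(\alph*)]
\item If $\tau$ is a bipartite state with first marginal $\rho$, and $Z$ is Hermitian with $\|Z\|\le1$, then
$|\Tr[\tau(\Delta\otimes Z)]|\le\|\Delta\otimes Z\|_\tau\le\|\Delta\|_\rho$.
\item If $\bar\rho=\frac1m\sum_i\rho_i$, then $\frac1m\sum_i\|\Delta\|_{\rho_i}\le\|\Delta\|_{\bar\rho}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first inequality in (a), take $X=\pm\tau$ in Eq.~\eqref{eq:norm}.
For the second, let $-\tau\le X\le\tau$ and put $X_\pm=(\tau\pm X)/2\ge0$.
Writing $\Tr_2$ for the partial trace over the second register, we have
\[
-\Tr_2X_\pm\le\Tr_2[X_\pm(I\otimes Z)]\le\Tr_2X_\pm .
\]
Since $X=X_+-X_-$ and $\tau=X_++X_-$, the operator $\Tr_2[X(I\otimes Z)]$ lies between $-\rho$ and $\rho$.
This proves (a).
For (b), average the maximizers in Eq.~\eqref{eq:norm}.
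\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
\emph{(i):}
Fix a state $\tau$ with marginals $\rho_1,\dots,\rho_k$.
In each $\fA_j$ choose a maximal subset $\mathcal P_j$ with pairwise distances at least $\epsilon$ in $\|\cdot\|_{\rho_j}$.
Every $A_j\in\fA_j$ is at distance less than $\epsilon$ from some $A'_j\in\mathcal P_j$.
Replacing $A_j$ by $A'_j$ changes the observable in Eq.~\eqref{eq:post} by $(A_j-A'_j)\otimes Z$, where $Z$ acts on the other registers and $\|Z\|\le1$.
By Lemma~\ref{lem:norm}(a), every member of $g(\fA_1,\dots,\fA_k)$ is at distance less than $k\epsilon$ in $\|\cdot\|_\tau$ from one of $\prod_j|\mathcal P_j|$ centers.
Two members at distance at least $2k\epsilon$ cannot share a center.

\emph{(ii):}
Fix bipartite states $\tau_1,\dots,\tau_m$, and let $\bar\rho$ be the average of their first marginals.
Choose a maximal subset $\mathcal P\subseteq\fA$ with pairwise distances at least $\epsilon$ in $\|\cdot\|_{\bar\rho}$.
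If $A'\in\mathcal P$ is closest to $A$, then Lemma~\ref{lem:norm} gives, for every $B\in\fB$,
\[
\frac1m\sum_i\big|\Tr\big[\tau_i\big((A-A')\otimes B\big)\big]\big|\le\|A-A'\|_{\bar\rho}\le\epsilon .
\]
Hence $R(\fA\otimes\fB;\tau_1,\dots,\tau_m)\le\epsilon+\E\max_{A'\in\mathcal P}F_{A'}(\xi)$, where
\[
F_{A'}(\xi)=\sup_{B\in\fB}\Big|\frac1m\sum_i\xi_i\Tr[B\Delta_i]\Big|,\qquad\Delta_i=\Tr_1[\tau_i(A'\otimes I)].
\]
Each $\Delta_i$ is Hermitian with $\|\Delta_i\|_1\le1$, so $\E F_{A'}\le R_m(\fB)$.
Flipping one sign changes $F_{A'}$ by at most $2/m$.
By the bounded differences inequality, $F_{A'}-\E F_{A'}$ is subgaussian with variance proxy $1/m$.
The expected maximum is therefore at most $R_m(\fB)+\sqrt{2\ln|\mathcal P|/m}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:converse} and Corollary~\ref{cor:char}}
\label{app:converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
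We will find $2^K$ differences of members of $\fA$ that are large in $\|\cdot\|_\rho$ but nearly invisible to any single state, and use them as one-time pads.

Put $\delta=1/(4\sqrt K)$ and $v=1+\fat_\fA(c_0/\sqrt K)$.
Here $c_0$ is one eighth of the constant $c$ in Theorem~\ref{thm:cover}(ii).
By hypothesis, there are a state $\rho$ and a set $\mathcal P\subseteq\fA$ of size $N=\lceil\exp(C_0(K+n)^2v)\rceil$ with pairwise distances at least $\epsilon$ in $\|\cdot\|_\rho$.
We say that a state $\sigma$ \emph{separates} $A$ and $A'$ if $|\Tr[\sigma(A-A')]|>\delta$.

\medskip
\emph{Step 1: one hidden pair.}
We claim that for every distribution $\mu$ on finitely many states there are distinct $A,A'\in\mathcal P$ that are separated with probability at most $2^{-K}$.

Suppose not, and draw $s=\lceil2^{K+1}\ln N\rceil$ independent states from $\mu$.
The probability that some pair is separated by none of them is at most $\binom N2\exp(-s2^{-K})<1$.
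So there are $s$ states on which the members of $\mathcal P$ are pairwise more than $\delta$ apart in the maximum norm.
Theorem~\ref{thm:cover}(ii) with $t=\delta/2$ gives $\ln N\le Cv\ln^2(4s/\delta)$.
Because $K\le2^n$ and $v\le4^n+1$, we have $\ln(4s/\delta)\le C(K+n+\ln C_0)$.
It follows that
\[
C_0(K+n)^2\le C(K+n+\ln C_0)^2,
\]
with $C$ independent of $C_0$.
This is false if $C_0$ is a sufficiently large constant, which proves the claim.

\medskip
\emph{Step 2: many hidden pairs.}
Let $\Sigma$ be a $\delta$-net of the pure $n$-qubit states in trace norm, with $|\Sigma|\le(5/\delta)^{2^{n+1}}$.
We choose pairs $(A_y,A'_y)$ for $y\in\{\pm1\}^K$ one at a time.
Give each $\sigma\in\Sigma$ the weight $2^j$, where $j$ is the number of previously chosen pairs that it separates.
Choose the next pair by applying Step~1 to the normalized weights.
Each choice increases the total weight by a factor of at most $1+2^{-K}$, so the final total is at most $e|\Sigma|$.
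Hence every $\sigma\in\Sigma$ separates at most $L=\log_2(e|\Sigma|)$ of the $2^K$ pairs.
Note that $\ln L=O(n)$.

Put $\Delta_y=(A_y-A'_y)/2$, so that $\|\Delta_y\|\le1$.
For every pure state $\sigma$, all but at most $L$ indices $y$ satisfy $|\Tr[\sigma\Delta_y]|\le2\delta$.
By convexity, every state $\sigma$ satisfies
\begin{equation}
\label{eq:hidden}
\sum_y\big(|\Tr[\sigma\Delta_y]|-2\delta\big)_+\le L ,
\end{equation}
where $(x)_+=\max\{x,0\}$.

\medskip
\emph{Step 3: the product shatters $K$ states.}
Write $\rho=\sum_jp_j\proj{e_j}$, take transposes in this eigenbasis, and let $\ket\Omega=\sum_j\sqrt{p_j}\ket{e_j}\ket{e_j}$.
For Hermitian $X$ and $Y$ put
\[
\langle X,Y\rangle=\bra\Omega X\otimes Y^T\ket\Omega=\Tr[\rho^{1/2}X\rho^{1/2}Y].
\]
H\"older's inequality gives $\|X\|_\rho\le\|\rho^{1/4}X\rho^{1/4}\|_F=\langle X,X\rangle^{1/2}$.
Therefore
\[
\langle A_y,\Delta_y\rangle+\langle A'_y,-\Delta_y\rangle=2\langle\Delta_y,\Delta_y\rangle\ge2\|\Delta_y\|_\rho^2\ge\epsilon^2/2 .
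\]
After exchanging $A_y$ and $A'_y$ if necessary, we have $\langle A_y,\Delta_y\rangle\ge\epsilon^2/4$.
This exchange does not affect Eq.~\eqref{eq:hidden}.

Let $\fB$ consist of the $2n$-qubit observables
\[
B_y=\Delta_y^T\otimes\sum_{k=1}^Ky_k\proj k .
\]
On the state $\ket\Omega\ket k$, the observable $A_y\otimes B_y$ has expectation value $y_k\langle A_y,\Delta_y\rangle$.
These $K$ states are thus $(\epsilon^2/4)$-shattered by $\fA\otimes\fB$.

\medskip
\emph{Step 4: the partner has small capacity.}
For any $2n$-qubit state $\tau$ we can write $\Tr[\tau B_y]=\sum_kq_ky_k\Tr[\sigma_k\Delta_y]$.
Here the $\sigma_k$ are states and the weights $q_k\ge0$ sum to at most one, and neither depends on $y$.
By Eq.~\eqref{eq:hidden} and convexity,
\[
\sum_y\big(|\Tr[\tau B_y]|-2\delta\big)_+\le L .
\]
Suppose that $\fB$ $\gamma$-shatters $m\ge1$ states.

If $\gamma\ge4\delta$, let $\tau$ be the first of these states and $s_1$ its threshold.
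Either $s_1+\gamma\ge\gamma$ or $s_1-\gamma\le-\gamma$.
In both cases at least $2^{m-1}$ different indices $y$ satisfy $|\Tr[\tau B_y]|\ge\gamma$.
Hence $2^{m-1}\cdot2\delta\le L$, and so $m=O(n)$.

If $\gamma<4\delta$, we use that $\fB$ has at most $2^K$ members.
Then $m\le K$ and $\gamma^2m<1$.

In both cases $\gamma^2m\le Cn$, so $\kappa(\fB)\le Cn$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
\emph{(ii) implies (i):}
Suppose that $\fA_n\otimes\fB_n$ $\gamma$-shatters $m$ states.
Combine Eq.~\eqref{eq:fatR}, Proposition~\ref{prop:stable}(ii) with $\epsilon=\gamma/4$, and Eq.~\eqref{eq:onescale} with $t=\gamma/4$.
This gives
\[
m\le C\gamma^{-2}\Big(H_{\fA_n}(\gamma/4)+\big(1+\fat_{\fB_n}(c\gamma)\big)\ln(8/\gamma)\Big),
\]
which is polynomial in $n$ and $1/\gamma$.

\emph{(i) implies (ii):}
Taking $\fB_n=\{I\}$ shows that $\fat_{\fA_n}(\gamma)\le(2n/\gamma)^a$ for some $a\ge1$, all $n$ and all $0<\gamma\le1$.
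Suppose that (ii) fails.
Then for every integer $p$ there are $n=n_p$ and $\epsilon=\epsilon_p\in(0,1]$ with $H_{\fA_n}(\epsilon)>z^p$, where $z=2n/\epsilon\ge2$.
Proposition~\ref{prop:regularizers}(i) gives $H_{\fA_n}(\epsilon)\le4^nz$.
Hence $z^{p-1}\le4^n$, and in particular $n_p\to\infty$.

Put $K=\lfloor z^{p/(a+4)}\rfloor$.
For large $p$ we have $K\le z^{(p-1)/2}\le2^n$, and
\[
C_0(K+n)^2\Big(1+\fat_{\fA_n}\big(c_0/\sqrt K\big)\Big)\le C_a\,n^{a+2}K^{(a+4)/2}\le C_a\,z^{a+2+p/2}\le z^p,
\]
where $C_a$ depends only on $a$.
Pass to a subsequence on which the $n_p$ are distinct.
For these $n$, let $\fB_n$ be the partner from Theorem~\ref{thm:converse}, and for all other $n$ let $\fB_n=\{I\}$.
Then $\fat_{\fB_n}(\gamma)\le Cn/\gamma^2$, so $\fB_n$ is polynomially learnable.
Along the subsequence, however,
\[
\fat_{\fA_n\otimes\fB_n}(\epsilon^2/4)\ge\big\lfloor(2n/\epsilon)^{p/(a+4)}\big\rfloor
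\]
with $p\to\infty$.
This contradicts (i).
\end{proof}

\section{Proof of Proposition~\ref{prop:regularizers}}
\label{app:practice}

\begin{proof}
\emph{(i):}
Observables at distance at least $\epsilon$ in $\|\cdot\|_\rho$ are at distance at least $\epsilon$ in operator norm.
By comparing volumes, the unit ball of an $s$-dimensional normed space contains at most $(1+2/\epsilon)^s$ such points.
If the images lie in a common subspace of dimension $r$, then $\fO$ lies in the $r^2$-dimensional space of Hermitian operators on that subspace.

\emph{(ii):}
We may assume $\eta>0$.
Fix $\rho$ and put $\lambda=(\epsilon/8\eta)^2$.
Let $P$ project onto the eigenvectors of $\rho$ with eigenvalue greater than $\lambda$, and let $Q=I-P$.
Then $P$ has rank at most $1/\lambda$.
For $\cO\in\fO$ we have $\cO-P\cO P=Q\cO+P\cO Q$, and H\"older's inequality gives
\[
\|\cO-P\cO P\|_\rho\le2\,\|\rho^{1/2}Q\|\,\|\cO\|_F\,\|\rho^{1/2}\|_F\le2\sqrt\lambda\,\eta=\epsilon/4 .
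\]
The compressions $P\cO P$ of an $\epsilon$-separated set are thus $(\epsilon/2)$-separated in operator norm.
They lie in the unit ball of a space of dimension at most $\lambda^{-2}$.
Comparing volumes as in (i) gives the claim.

\emph{(iii):}
Choose a common eigenbasis $\{e_j\}$ and put $\mu_j=\langle e_j|\rho|e_j\rangle$.
Let $\Delta$ be a difference of two members of $\fO$.
Splitting it into its positive and negative parts gives
\[
\|\Delta\|_\rho\le\Tr\big[\rho|\Delta|\big]\le\Big(\sum_j\mu_j\langle e_j|\Delta|e_j\rangle^2\Big)^{1/2}.
\]
An $\epsilon$-separated set for $\|\cdot\|_\rho$ is therefore $\epsilon$-separated in $L_2(\mu)$ on the states $\proj{e_j}$.
The claim follows from Theorem~\ref{thm:cover}(i) with $t=\epsilon/3$.
\end{proof}

\end{document}
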